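# Width versus branching in global optimization with decision diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davarnia, Kiaghadi and Qiu solve mixed-integer nonlinear programs by spatial branch-and-bound with cuts from decision diagrams (DDs) of bounded width. They prove convergence but give no rate. We determine how much branching a given width can save in their framework.

We consider a linear objective and one smooth inequality in $n$ continuous variables. We assume a unique nondegenerate interior optimum, at which the constraint and its non-separable terms have nonzero partial derivatives. For each such instance, every width $\omega$ and every small tolerance $\varepsilon$, we find the size of the smallest tree up to a constant factor. The minimum is over all rectangular branchings, variable orderings, sub-domain partitions and merging policies. For $\omega\le\varepsilon^{-1/2}$ it is $\Theta(\varepsilon^{-(n-1)/2}/\omega^{\kappa})$, where $\kappa$ is the independence number of the interaction graph or one less.

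For a family of convex quadratic instances on bounded-degree graphs, we also prove a dichotomy. Either polynomial width closes every fixed relative gap at the root, or some fixed gap requires $2^n$ leaves at every polynomial width, for infinitely many $n$.

## 1 Introduction

A global solver can improve its dual bound by building a stronger relaxation or by branching. In solvers based on decision diagrams (DDs), the cost of the relaxation is governed by the width limit $\omega$. The value of a wider diagram therefore depends on how many branch-and-bound (B&B) nodes it saves.

Davarnia, Kiaghadi and Qiu [8] developed such a solver for general bounded mixed-integer nonlinear programs (MINLPs). Their main device for non-separable constraints is *backtracking*. Each DD node stores a lower bound on a partial sum of terms, together with the range of each earlier variable over the paths that reach the node. Later terms are bounded over these ranges. Their convergence proof is carried out at width one, and it does not say what is gained from a larger width.

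In this paper, we answer this question for smooth nondegenerate problems with one constraint. We give lower bounds that hold for every setting of the algorithmic choices in [8], and constructions that match them.

### 1.1 Related Work

DD-based outer approximation of separable constraints was introduced in [9] for integer variables and in [7] for continuous variables; see [2] for background. Qiu and Davarnia [17] recently strengthened the framework of [8] with intersection cuts, which use the nonconvex set represented by a DD. Bounds on the size of a single DD are given in [5] for mixed-integer quadratic problems and in [6] for binary polynomial problems. Bienstock and Muñoz [4] build approximate linear formulations whose size is controlled by treewidth. These works do not quantify the exchange between width and spatial branching.

The accumulation of small boxes around an optimum is known as the cluster problem [11, 18, 14]. That literature estimates the number of boxes from the convergence order and prefactor of a relaxation. Lower bounds for certified Lipschitz optimization appear in [1]. The order $\varepsilon^{-(n-1)/2}$ that we obtain at width one is what these analyses suggest. The new content is the dependence on $\omega$ and on the structure of the constraint. Exponential lower bounds for B&B trees with linear relaxations are proved in [10].

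We use three ideas from other areas. Branching on some variables until the rest have small width is cutset conditioning [3]. Bounding the volume of a set through its projections is standard in communication lower bounds [13]. The linear program in Proposition 1 is the usual one for largest colorable subgraphs of interval graphs [19].

### 1.2 Contributions

All results concern problem (1) under Assumption 1 below. This means one smooth inequality in continuous variables, a unique nondegenerate interior optimum, and nonzero partial derivatives there. The *interaction graph* joins two variables when they occur in a common term.

**Contributions to the MINLP literature.** For each fixed instance, Theorem 2 gives the minimum number of leaves up to a constant factor, simultaneously for all widths and all small tolerances. For $\omega\le\varepsilon^{-1/2}$, this number is

$$\Theta\big(\varepsilon^{-(n-1)/2}\,\omega^{-\kappa_1}\big),$$

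where $\kappa_1+1$ is the largest number of vertices that span at most one edge. In this range, the same order of DDs must be compiled however they are used, for instance for intersection cuts (Corollary 1).

Theorem 3 treats a family of convex quadratic instances on bounded-degree graphs, in growing dimension and at a fixed relative gap. It characterizes the graphs for which polynomial width suffices. On expanders, $2^n$ leaves are needed even when the width is $2^{\beta n}$ for a small constant $\beta>0$.

**Contributions to the DD literature.** For $\omega\le\varepsilon^{-1/2}$, width saves a factor $\omega^{n-1}$ on separable constraints, but only a factor $\omega$ when all pairs of variables interact. No merging policy avoids this loss. Theorem 4 shows how far a different construction can go. No interval-labeled DD relaxation that is used through its convex hull saves more than order $\omega^{n-1}$. Linearizing the constraint on each box attains this saving on every graph, up to an additive logarithmic term.

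Section 2 defines the model and Section 3 the graph parameters. Section 4 proves the lower bounds, and Section 5 constructs the matching DDs. Section 6 derives the results on B&B trees, and Section 7 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The endpoints of an interval $\mathcal I$ are $\mathcal I{\downarrow}$ and $\mathcal I{\uparrow}$. Boxes are closed and axis-parallel. DD objects appear in typewriter font. Constants in $O$, $\Omega$ and $\Theta$ may depend on the instance, but never on $\varepsilon$ or $\omega$. In Theorems 1 and 3 the dependence on $n$ is explicit.

## 2 Problem Definition

Let $n\ge2$, let $\mathcal D\subset\mathbb R^n$ be a bounded box, and let $H_1,\dots,H_q$ be nonempty subsets of $[n]$. Consider

$$\zeta^*=\max\Big\{c^\top x\ :\ g(x)=\sum_{k=1}^q g_k(x_{H_k})\le b,\ x\in\mathcal D\Big\}.\tag{1}$$

As in [8], the decomposition of $g$ into terms is part of the input.

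**Assumption 1.**

1. Each $g_k$ is twice continuously differentiable on a neighborhood of $\mathcal D$.
2. Problem (1) has a unique optimal solution $x^*$, which is interior to $\mathcal D$. Moreover, $g(x^*)=b$, $\nabla g(x^*)=c$, and $\nabla^2g(x^*)$ is positive definite on $c^\perp$.
3. Every $c_j$ is nonzero, and $\partial_jg_k(x^*)\ne0$ whenever $j\in H_k$ and $|H_k|\ge2$.

The equation $\nabla g(x^*)=c$ is the first-order condition with the multiplier scaled to one. Convexity is not assumed.

Throughout, $d=x-x^*$, and $R_k(x)=g_k(x)-g_k(x^*)-\nabla g_k(x^*)^\top d$. We call $K\ge2$ a *regularity constant* if the cube $\mathcal X=\{x:\|d\|_\infty\le1/K\}$ lies in $\mathcal D$ and the following hold on $\mathcal X$:

$$\tfrac1K\le|c_j|\le K,\qquad |\partial_jg_k|\ge\tfrac1K\quad(j\in H_k,\ |H_k|\ge2),\qquad \sum_k|R_k(x)|\le K\|d\|^2 .$$

Such a constant exists under Assumption 1.

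**Example 1.** Let $\Gamma=([n],E)$ be a graph with degrees at most $\Delta$, where $\Delta\ge1$. Put $\mathcal D=[0,2]^n$ and

$$g(x)=\sum_{j=1}^nx_j^2+\frac1\Delta\sum_{\{j,l\}\in E}x_jx_l,\qquad b=g(\mathbf 1),\qquad c=\nabla g(\mathbf 1),$$

with one term for each monomial. All eigenvalues of the Hessian are at least $1$, so $x^*=\mathbf 1$ is the unique optimum. We have $c_j\in[2,3]$ and $\sum_k|R_k|\le\frac32\|d\|^2$. Hence Assumption 1 holds with $K=3\Delta$, and $\zeta^*\in[2n,3n]$. Every term is monotone, so the lower bound rule of [8] minimizes it exactly on each box. ■

### 2.1 Background on DDs

A DD has node layers $\mathtt U_1,\dots,\mathtt U_{n+1}$. The first contains only the root and the last only the terminal. The label vectors of its root–terminal paths form the set $\mathrm{Sol}(\mathtt D)$. For $\mathtt u\in\mathtt U_i$ and $j<i$, let $\mathcal D_j(\mathtt u)$ be the smallest interval that contains all labels in arc layer $j$ on paths from the root to $\mathtt u$.

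Whenever a variable ordering is under discussion, we number the variables in that order. Term $k$ is *charged* at layer $\max H_k$.

**Definition 1.** A *backtracking DD* of width at most $\omega$ on a box $\mathcal Q\subseteq\mathcal D$ is built as follows. Choose a variable ordering, and cover each side $\mathcal Q_i$ by finitely many closed subintervals. Give the root the state $0$. For $i=1,\dots,n$, each node $\mathtt u\in\mathtt U_i$ and each interval $\mathcal I$ of the $i$-th cover form a *candidate*, with a value

$$\xi\le\mathtt s(\mathtt u)+\sum_{k\text{ charged at }i}\min\{g_k(x):x_i\in\mathcal I,\ x_j\in\mathcal D_j(\mathtt u)\text{ for }j<i\}.$$

- If $i<n$, divide the candidates in any way into at most $\omega$ groups. Each group becomes a node of $\mathtt U_{i+1}$, whose state $\mathtt s$ is the least value in the group. Each candidate contributes two arcs, labeled $\mathcal I{\downarrow}$ and $\mathcal I{\uparrow}$, from $\mathtt u$ to its group.
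- If $i=n$, these two arcs go to the terminal. They are present exactly when $\xi\le b$.

This definition includes Algorithms 2 and 3 of [8], with any lower bound rule and any merging policy. As in [8], the width limit applies during construction.

Those algorithms identify candidates of equal value. This does not restrict the DDs we construct. One can add a zero term in each variable and lower its bounds slightly to break ties, and our constructions leave room for such a perturbation.

A *trace* of $x\in\mathcal Q$ is a chain of $n$ successive candidates, starting at the root, whose intervals contain the coordinates of $x$. Every point of $\mathcal Q$ has a trace. Let $\mathcal B(\mathtt D)$ be the set of points that have a trace with last value at most $b$. This set is a union of boxes, and

$$\mathrm{Sol}(\mathtt D)\subseteq\mathcal B(\mathtt D)\subseteq\mathrm{conv}(\mathrm{Sol}(\mathtt D)).$$

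The points of $\mathcal Q\setminus\mathcal B(\mathtt D)$ are *rejected* by $\mathtt D$.

### 2.2 Optimality Certificates

**Definition 2.** Fix $\varepsilon>0$ and an integer $\omega\ge1$. Call $x\in\mathcal D$ *bad* if $c^\top x>\zeta^*+\varepsilon$.

1. A box $\mathcal Q$ is *fathomed* if each bad point of $\mathcal Q$ lies outside $\mathrm{conv}(\mathrm{Sol}(\mathtt D))$ for some backtracking DD of width at most $\omega$ on a box containing $\mathcal Q$. Let $N(\varepsilon,\omega)$ be the least number of leaves in a tree of axis-parallel splits of $\mathcal D$ whose leaves are all fathomed.
2. Let $N^\circ(\varepsilon,\omega)$ be the least number of backtracking DDs of width at most $\omega$, on arbitrary boxes, that together reject every bad point.

Any run of Algorithm 1 of [8] that reaches the dual bound $\zeta^*+\varepsilon$ has at least $N$ leaves. This remains true with exact separation, inherited cuts, and any number of differently ordered DDs at each B&B node.

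The number $N^\circ$ counts DDs instead of leaves. It applies to every method whose only information about the constraint is that rejected points are infeasible. Such a method may use intersection cuts, bound tightening and general disjunctions. The compilation procedure of [17] can also discard candidates before the last layer. Definition 1 does not allow this, and only Theorem 4 covers DDs compiled in that way.

## 3 The Interaction Graph

Let $\Gamma$ be the interaction graph, and fix an ordering. Let $\lambda(j)$ be the largest index among $j$ and its neighbors. For $i\in[n-1]$, define

$$A_i=\{j\le i:\lambda(j)>i\},\qquad P_i=[i]\setminus A_i,\qquad F_i=[n]\setminus[i].$$

The variables of $A_i$ are *active*, since they occur in a term that has not yet been charged. Let $\Pi_i$ be the partition of $[n]$ whose blocks are the singletons of $A_i$, the set $P_i$ if it is nonempty, and $F_i$.

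Let $G_i$ be the sum of the terms charged at layers $1,\dots,i$, so that $G_0=0$ and $G_n=g$. Every term containing a variable of $P_i$ is part of $G_i$. Therefore

$$G_i(x)=G_i(x^*)+\sum_{j\in P_i}c_jd_j+\sum_{j\in A_i}\partial_jG_i(x^*)\,d_j+O(\|d\|^2).\tag{2}$$

We write $\pi^i(d)=\big(\sum_{j\in B}c_jd_j\big)_{B\in\Pi_i}$ for the vector of block sums.

**Definition 3.** The *state dimension* $\sigma(\Gamma)$ is the minimum over orderings of $\max_i(|\Pi_i|-1)$. It is $0$ for a single vertex. For an integer $p\ge1$, put

$$\kappa_p=\max\{|U|-1:\ \emptyset\ne U\subseteq[n],\ \sigma(\Gamma[U])\le p\}.$$

The minimum over orderings of $\max_i|A_i|$ equals the pathwidth [15]. Hence $\sigma(\Gamma)$ is the pathwidth or the pathwidth plus one.

An ordering has $|\Pi_i|\le2$ for all $i$ exactly when $A_i=\emptyset$ for all $i\ge2$. This says that $\{1,2\}$ is the only possible edge. Thus $\kappa_1+1$ is the largest number of vertices spanning at most one edge. In terms of the independence number $\alpha(\Gamma)$,

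$$\alpha(\Gamma)-1\le\kappa_1\le\alpha(\Gamma).$$

Cutting the ordering after each position of a set $T\subseteq[n-1]$ produces $|T|+1$ *segments*. Call a variable *local* if it lies in no $A_t$ with $t\in T$. All terms containing a local variable are charged within its segment. Let $f(T)$ be the number of local variables minus the number of segments that contain one.

**Proposition 1.** *For every ordering and every integer $p\ge1$, some $T$ satisfies $p|T|+f(T)\le\kappa_p$. For $p=1$, one can also require $f(T)=0$.*

*Proof.* Let $v$ minimize $\lambda$, and consider the linear program

$$\max\Big\{\sum_{j\ne v}w_j\ :\ \sum_{j\ne v:\ j\le i\le\lambda(j)}w_j\le p\ \ (i\in[n]),\quad 0\le w\le1\Big\}.$$

Each column has consecutive ones, so the matrix is totally unimodular. Integral optimal solutions of this program and its dual give sets $W,J\subseteq[n]\setminus\{v\}$ and $I\subseteq[n]$ with three properties:

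- no index lies in more than $p$ of the intervals $[j,\lambda(j)]$ with $j\in W$;
- $I$ meets $[j,\lambda(j)]$ for every $j\notin J\cup\{v\}$;
- $|W|=p|I|+|J|$.

We first show that $|W|\le\kappa_p$. Give $U=W\cup\{v\}$ the induced ordering, and cut it just before some $i\in U$. Suppose that $i\le\lambda(v)$. Then every $j\in U$ with $j\le i$ has $i\in[j,\lambda(j)]$, so at most $p$ elements of $U$ precede $i$. Suppose instead that $i>\lambda(v)$. Then $i$ and the active vertices of $\Gamma[U]$ belong to $W$, and their intervals contain $i$. So at most $p-1$ vertices are active. In both cases the vertices before the cut form at most $p$ blocks, and hence $\sigma(\Gamma[U])\le p$.

We now modify $I$ and $J$ without increasing $p|I|+|J|$. If $p=1$, remove each $j$ from $J$ and add $\lambda(j)$ to $I$. For any $p$, replace the elements of $I$ below $\lambda(v)$ by $\lambda(v)$. The second property is preserved, because no interval ends before $\lambda(v)$.

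Put $T=\{i-1:i\in I\}\setminus\{0\}$. If $j<i\le\lambda(j)$ for some $i\in I$, then $j$ is not local. So every local variable outside $J$ belongs to $I\cup\{v\}$. Each element of $I$ starts a segment, and none is smaller than $v$. The elements of $I\cup\{v\}$ therefore lie in distinct segments, which gives $f(T)\le|J|$. ∎

To treat all widths, we need a weighted version of these parameters. For $m\in[1,\infty)^n$ and a partition $\Pi$ of $[n]$, take the numbers $\max_{j\in B}m_j$ for $B\in\Pi$. Omit one largest number, and let $\rho(\Pi,m)$ be the product of the rest. Let $\Pi_*$ be the partition into singletons.

**Definition 4.** Let $M,\omega\ge1$ be real. A vector $m\in[1,M]^n$ is *admissible* if some ordering satisfies $\rho(\Pi_i,m)\le\omega$ for all $i\in[n-1]$. Put

$$V(M,\omega)=\max\{\rho(\Pi_*,m):m\text{ admissible}\},\qquad\Psi(M,\omega)=\frac{M^{n-1}}{V(M,\omega)}\ge1 .$$

In the application, $M=\varepsilon^{-1/2}$, and $m$ lists the side lengths of a leaf near $x^*$ in units of $\varepsilon$.

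The function $\rho$ is nondecreasing in $m$. Moreover, for $t\ge1$ and with the maximum taken entrywise,

$$\rho(\Pi,\max\{1,m/t\})\le\max\{1,\rho(\Pi,m)/t\}.\tag{3}$$

Indeed, no factor increases, and either all factors become $1$ or some factor is divided by $t$.

**Lemma 1.** *Let $t\ge1$.*

1. *$\Psi(M,\omega)\le t^{n-1}\Psi(M,t\omega)$.*
2. *If $M\ge t$, then $\Psi(M/t,\omega)\le\max\{1,\Psi(M,\omega)/t\}$.*
3. *$\Psi(M,\omega)\ge M\omega^{-1/\sigma(\Gamma)}$, and $\Psi(M,\omega)=1$ if $\omega\ge M^{\sigma(\Gamma)}$.*

*Proof.* If $m$ is admissible for $t\omega$, then $\max\{1,m/t\}$ is admissible for $\omega$ by (3). This proves part 1.

Now let $m$ attain $V(M,\omega)$, and let $m_{j_0}$ be a largest entry. Then $\Psi(M,\omega)=\prod_{j\ne j_0}M/m_j$. The vector $\min\{m,M/t\}$ gives

$$\Psi(M/t,\omega)\le\prod_{j\ne j_0}\max\{1,M/(tm_j)\},$$

which implies part 2. Every $m_j$ is at least $M/\Psi(M,\omega)$, so $\omega\ge(M/\Psi(M,\omega))^{\sigma(\Gamma)}$. Finally, $(M,\dots,M)$ is admissible when $\omega\ge M^{\sigma(\Gamma)}$. ∎

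## 4 Lower Bounds

### 4.1 Information Stored at a Node

A DD can reject a nearly feasible point only if its bounds are nearly exact at that point. We show that each node on the trace must then determine the active variables and the partial sum.

Consider a trace of $x$ through nodes $\mathtt u_1,\dots,\mathtt u_n$. Put $s_i=\mathtt s(\mathtt u_{i+1})$ for $0\le i<n$, and let $s_n$ be the value of the last candidate. The *loss* after layer $i$ is $e_i=G_i(x)-s_i$.

For each $j$ with $\lambda(j)>j$, fix a term $k(j)$ that contains both $j$ and $\lambda(j)$. It is charged at layer $\lambda(j)$, and $\partial_jg_{k(j)}$ has constant sign on $\mathcal X$. Whenever $\mathcal D_j(\mathtt u)\cap\mathcal X_j$ is nonempty, let $a_j(\mathtt u)$ be its lower endpoint if this sign is positive, and its upper endpoint otherwise.

**Lemma 2.** *Every trace satisfies $0=e_0\le e_1\le\dots\le e_n$. If $x$ is rejected, then $e_n<g(x)-b$. If $x\in\mathcal X$, and each variable $j$ of a set $Z$ is assigned an index $i(j)$ with $j\in A_{i(j)}$, then*

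$$\sum_{j\in Z}\big|x_j-a_j(\mathtt u_{i(j)+1})\big|\le Ke_n .$$

*Proof.* Along the trace, each term is minimized over a box that contains $x$. Let $\Delta_k\ge0$ be the excess of $g_k(x)$ over that minimum. Merging only lowers states. Hence $e_i-e_{i-1}$ is at least the sum of the $\Delta_k$ charged at layer $i$. This proves monotonicity and $\sum_k\Delta_k\le e_n$. If $x$ is rejected, then $s_n>b$, which is the second claim.

For $j\in Z$, the node $\mathtt u_{\lambda(j)}$ is reachable from $\mathtt u_{i(j)+1}$. Therefore

$$x_j\in\mathcal D_j(\mathtt u_{i(j)+1})\subseteq\mathcal D_j(\mathtt u_{\lambda(j)}).$$

Fix a term $k$. For all $j\in Z$ with $k(j)=k$, move $x_j$ to $a_j(\mathtt u_{i(j)+1})$. The point stays in $\mathcal X$ and in the box over which $g_k$ is minimized. Each move decreases $g_k$ at rate at least $1/K$. So the total distance moved is at most $K\Delta_k$. Summing over $k$ completes the proof. ∎

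### 4.2 A Volume Bound

**Theorem 1.** *Let Assumption 1 hold with regularity constant $K$. Let $0<\delta\le1/(4K^2)$, and let $\omega,p\ge1$ be integers. Then both $N(\delta n,\omega)$ and $N^\circ(\delta n,\omega)$ are at least*

$$\frac{\delta^{-(n-1)/2}}{(120K^4)^n\,\Lambda},\qquad\text{where}\quad\Lambda=\min\Big\{\omega^{\kappa_1},\ \max\{\omega^{1/p},\delta^{-1/2}\}^{\kappa_p}\Big\}.$$

*Proof.* Put $w_j=2\delta/c_j$, so that $|w_j|\le\sqrt\delta$. Consider the convex set

$$\mathcal S=\{x^*+w+y:\ \|y\|_\infty\le\sqrt\delta,\ 0\le c^\top y\le\delta n\}.$$

On $\mathcal S$ we have $\|d\|_\infty\le2\sqrt\delta\le1/K$ and $2\delta n\le c^\top d\le3\delta n$. Thus all points of $\mathcal S$ are bad and lie in $\mathcal X$. They also satisfy

$$\sum_k|R_k(x)|\le4K\delta n,\qquad g(x)-b\le6K\delta n.\tag{4}$$

Let $y$ be uniform on $[-\sqrt\delta,\sqrt\delta]^n$. The density of $c^\top y$ is symmetric and log-concave, and it vanishes outside $[-Kn\sqrt\delta,Kn\sqrt\delta]$. So $c^\top y\in[0,\delta n]$ with probability at least $\sqrt\delta/(2K)$. This gives

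$$\mathrm{vol}(\mathcal S)\ge\delta^{(n+1)/2}/K.\tag{5}$$

We next bound the volume that one DD rejects. Fix a set $T$ for its ordering, and write $f=f(T)$. In each segment that contains a local variable, choose one as the *pivot*. Call the other $f$ local variables *free*.

Define a linear map $\Phi:\mathbb R^n\to\mathbb R^n$ as follows. If $j$ is not a pivot, then $\Phi(d)_j=d_j$. If $j$ is the pivot of the segment $(t',t]$, then

$$\Phi(d)_j=\nabla(G_t-G_{t'})(x^*)^\top d .$$

In this form, $d_j$ has coefficient $c_j$ and no other pivot occurs, because pivots are local. Hence $|\det\Phi|\ge K^{-n}$.

Fix a node of $\mathtt U_{t+1}$ for each $t\in T$. There are at most $\omega^{|T|}$ choices. Let $\mathcal Z$ be the set of rejected points of $\mathcal S$ that have a trace through the chosen nodes. For $x\in\mathcal Z$, Lemma 2 and (4) place the non-local coordinates within total distance $6K^2\delta n$ of fixed values.

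To treat the pivots, replace $s_n$ by $b$ and $e_n$ by the larger number $g(x)-b$. For every segment $(t',t]$, we then have

$$G_t(x)-G_{t'}(x)=(s_t-s_{t'})+(e_t-e_{t'}).$$

The first difference on the right is constant on $\mathcal Z$. The second differences are nonnegative, and they sum to $g(x)-b$ over all segments. By (4), the pivot coordinates of $\Phi(d)$ lie within total distance $10K\delta n$ of fixed values.

The $n-f$ non-free coordinates of $\Phi(d)$ therefore lie in an $\ell_1$-ball of radius $11K^2\delta n$. Each free coordinate lies in an interval of length $2\sqrt\delta$. Using $n^{n-f}/(n-f)!\le\mathrm e^n$, we obtain

$$\mathrm{vol}(\mathcal Z)\le K^n\,\frac{(22K^2\delta n)^{n-f}}{(n-f)!}\,(2\sqrt\delta)^f\le(60K^3)^n\,\delta^{\,n-f/2}.$$

By Proposition 1, we can choose $T$ so that $\omega^{|T|}\delta^{-f/2}\le\Lambda$. So one DD rejects a subset of $\mathcal S$ of volume at most $(60K^3\delta)^n\Lambda$. Together with (5), this proves the bound on $N^\circ$.

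For $N$ we use Grünbaum's theorem [12]: a closed halfspace that contains the centroid of a convex body contains at least a fraction $1/\mathrm e$ of its volume. Let $\mathcal Q$ be a fathomed box with $\mathrm{vol}(\mathcal Q\cap\mathcal S)>0$. The centroid of $\mathcal Q\cap\mathcal S$ is bad, so it lies outside the convex hull of one DD built on a box containing $\mathcal Q$. Some closed halfspace contains the centroid and misses this hull. That DD therefore rejects at least a fraction $1/\mathrm e$ of $\mathcal Q\cap\mathcal S$, and

$$\mathrm{vol}(\mathcal Q\cap\mathcal S)\le\mathrm e\,(60K^3\delta)^n\Lambda .$$

The leaves cover $\mathcal S$, and $\mathrm eK\le(2K)^n$. The result follows from (5). ∎

### 4.3 The Shape of a Leaf

To obtain a sharp bound at every width, we also use that leaves are boxes. Put $M=\varepsilon^{-1/2}$ and

$$\mathcal C=\{x:\|d\|_\infty\le\sqrt\varepsilon\},\qquad\mathcal S'=\{x\in\mathcal C:c^\top d=2\varepsilon\}.$$

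For small $\varepsilon$, the set $\mathcal S'$ lies in $\mathcal X$ and has $(n-1)$-volume $\Omega(\varepsilon^{n-1}M^{n-1})$. Its points are bad and satisfy $g(x)-b=O(\varepsilon)$.

**Lemma 3.** *Let a box $\mathcal Q$ meet $\mathcal S'$, and let $\ell_j$ be the length of the projection of $\mathcal Q\cap\mathcal S'$ on axis $j$. Put $m_j=\max\{1,\ell_j/(2\varepsilon)\}\in[1,M]$. Then*

$$\mathrm{vol}_{n-1}(\mathcal Q\cap\mathcal S')=O\big(\varepsilon^{n-1}\rho(\Pi_*,m)\big).$$

*Moreover, there is $z\in\mathcal Q\cap\mathcal S'$ such that $z+y\in\mathcal Q\cap\mathcal C$ whenever $|y_j|\le\ell_j/(2n)$ for all $j$.*

*Proof.* Project along an axis with largest $\ell_j$. Since $c_j\ne0$, this changes $(n-1)$-volume by a constant factor, which gives the first claim. For the second, take $2n$ points of $\mathcal Q\cap\mathcal S'$ that minimize and maximize the coordinates, and let $z$ be their average. Each $z_j$ is at distance at least $\ell_j/(2n)$ from both ends of the $j$-th projection. The claim follows because $\mathcal Q\cap\mathcal C$ is a box. ∎

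**Proposition 2.** *Under Assumption 1, $N(\varepsilon,\omega)=\Omega(\Psi(\varepsilon^{-1/2},\omega))$ for all sufficiently small $\varepsilon$ and all $\omega$.*

*Proof.* Let $\mathcal Q$ be a fathomed box that meets $\mathcal S'$, and take $\ell$, $m$ and $z$ from Lemma 3. Some DD on a box containing $\mathcal Q$ excludes $z$ from its convex hull. Put

$$\mathcal Y=\{y:c^\top y=0,\ |y_j|\le\ell_j/(2n)\text{ for all }j\}.$$

For $y\in\mathcal Y$, both points $z\pm y$ lie in $\mathcal Q\cap\mathcal S'$. By convexity, this DD rejects at least one of them.

Fix $i\in[n-1]$. Let $x\in\mathcal S'$ be a rejected point with a trace through $\mathtt u\in\mathtt U_{i+1}$. By Lemma 2,

$$G_i(x)=\mathtt s(\mathtt u)+O(\varepsilon),\qquad x_j=a_j(\mathtt u)+O(\varepsilon)\quad(j\in A_i).$$

By (2) and $c^\top d=2\varepsilon$, the node $\mathtt u$ determines $\pi^i(d)$ up to $O(\varepsilon)$. Hence $\pi^i(\mathcal Y)$ is covered by $2\omega$ cubes of side $O(\varepsilon)$.

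In each block $B\in\Pi_i$, choose an index $j_B$ with largest $\ell_j$. Let $B_0$ be a block for which $\ell_{j_B}$ is largest. Consider vectors $y$ supported on these indices, with the entry in $B_0$ determined by $c^\top y=0$. They show that $\pi^i(\mathcal Y)$, with coordinate $B_0$ deleted, contains a box with sides $\Omega(\ell_{j_B})$. Keep only the coordinates with $\ell_{j_B}>2\varepsilon$ and compare volumes. This gives $\rho(\Pi_i,m)=O(\omega)$.

Since this holds for every $i$, Lemma 1(1) gives $\rho(\Pi_*,m)=O(V(M,\omega))$. By Lemma 3, each leaf covers a fraction $O(1/\Psi(M,\omega))$ of $\mathcal S'$. ∎

## 5 DD Construction

In this section, we build DDs whose precision adapts to the violation that they must detect. Let $\varepsilon\le1$ and put

$$\varphi(x)=\varepsilon+|c^\top d|+\|d\|^2 .$$

This function is bounded and Lipschitz on $\mathcal D$, uniformly in $\varepsilon$.

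**Lemma 4.** *Under Assumption 1, there is $\gamma>0$, independent of $\varepsilon$, such that every bad point satisfies $g(x)-b\ge\gamma\varphi(x)$.*

*Proof.* Write $t=c^\top d$. The Hessian is positive definite on $c^\perp$, so there are $\gamma_0,C>0$ with $\frac12d^\top\nabla^2g(x^*)d\ge2\gamma_0\|d\|^2-Ct^2$ for all $d$. For small $d$ with $t\ge0$, Taylor's theorem gives $g(x)-b\ge t/2+\gamma_0\|d\|^2$.

On the remaining compact part of $\{x\in\mathcal D:t\ge0\}$, the function $g-b$ has a positive minimum, because $x^*$ is the unique optimum. So $g(x)-b\ge\gamma(2t+\|d\|^2)$ whenever $t\ge0$, for some $\gamma>0$. Bad points have $t>\varepsilon$, and the claim follows. ∎

**Proposition 3.** *Let Assumption 1 hold, let $\mathcal Q\subseteq\mathcal D$ be a box with side lengths $\ell_j$, and fix an ordering. There is a backtracking DD on $\mathcal Q$ that rejects all bad points of $\mathcal Q$ and satisfies*

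$$|\mathtt U_{i+1}|=O\Big(\sum_h\rho(\Pi_i,m^h)\Big)\quad(i\in[n-1]),\qquad m^h_j=\max\Big\{1,\frac{\min\{\ell_j,\sqrt h\}}h\Big\}.$$

*Here $h$ ranges over the integer powers of two in $(\frac12\min_{\mathcal Q}\varphi,\ \max_{\mathcal Q}\varphi]$. The implied constant does not depend on $\mathcal Q$.*

*Proof.* Let $\theta>0$ be a small constant, fixed below. Cover each side by intervals of length at most $\frac\theta2\min_{\mathcal Q}\varphi$, and take equality in the formula for $\xi$.

For a node or candidate, consider the points of $\mathcal Q$ that have a trace through it. This compact set depends only on the layers already built. Define the *level* of the node or candidate as the power of two $h$ such that the minimum of $\varphi$ on this set lies in $[h,2h)$. The level of a candidate is at least that of its parent node. Every interval of the covers has length at most $\theta h$, for every level $h$.

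For a candidate $(\mathtt u,\mathcal I)$ in layer $i$, write $\mathcal D_j=\mathcal D_j(\mathtt u)$ for $j<i$, and $\mathcal D_i=\mathcal I$. Merge two candidates exactly when they agree on

$$h,\qquad\lfloor\xi/(\theta h)\rfloor,\qquad\lfloor\mathcal D_j{\downarrow}/(\theta h)\rfloor\quad(j\in A_i).\tag{6}$$

The merged node also has level $h$. So levels never decrease along a trace.

*Accuracy.* A merge enlarges the longest of the intervals $\mathcal D_j$, for $j\in A_i$, by at most $\theta h$. Also, $A_i\subseteq A_{i-1}\cup\{i\}$. By induction, for a node $\mathtt v\in\mathtt U_{i+1}$ of level $h$ and for $j\in A_i$, the interval $\mathcal D_j(\mathtt v)$ has length at most $2i\theta h$.

The terms charged at layer $i$ are Lipschitz and involve only $A_{i-1}\cup\{i\}$, with $A_0=\emptyset$. A merge lowers a value by at most $\theta h$. Hence $e_i\le C_1i\theta h$, where $h$ is the level of the $i$-th candidate of the trace and $C_1$ depends only on the instance.

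Take $\theta=\gamma/(2C_1n)$. Every trace of $x$ then has $e_n\le\gamma\varphi(x)/2$. If $x$ is bad, Lemma 4 gives $s_n\ge b+\gamma\varepsilon/2$, so $x$ is rejected.

*Width.* A node $\mathtt v\in\mathtt U_{i+1}$ of level $h$ lies on a trace of some $x$ with $\varphi(x)<2h$. Its state is $G_i(x)+O(h)$, and $\mathcal D_j(\mathtt v){\downarrow}=x_j+O(h)$ for $j\in A_i$. By (2), knowing $\pi^i(d)$ up to $O(h)$ leaves $O(1)$ possibilities for the data (6), and hence for $\mathtt v$.

On $\{x\in\mathcal Q:\varphi(x)<2h\}$, the coordinate of $\pi^i(d)$ for a block $B$ varies by $O(h\max_{j\in B}m_j^h)$. These coordinates sum to $c^\top d=O(h)$, so any one of them is determined by the others up to $O(h)$. There are therefore $O(\rho(\Pi_i,m^h))$ nodes of level $h$. ∎

For this DD, the inequality $c^\top x\le\zeta^*+\varepsilon$ is valid on $\mathrm{Sol}(\mathtt D)$. A single cut thus fathoms $\mathcal Q$.

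## 6 Spatial Branch-and-Bound

### 6.1 Fixed Dimension

**Theorem 2.** *Fix an instance of (1) that satisfies Assumption 1. For all sufficiently small $\varepsilon>0$ and all integers $\omega\ge1$,*

$$N(\varepsilon,\omega)=\Theta\big(\Psi(\varepsilon^{-1/2},\omega)\big).$$

*The upper bound uses one DD and one cut per leaf, and it also holds for $N^\circ$.*

*Proof.* The lower bound is Proposition 2. For the upper bound, we first allow any real $\omega\ge1$ and use DDs of width $O(\omega)$.

*Step 1: one scale.* Let $\mathcal Q$ be a box with sides at most $r\le1$, on which $\varphi\ge r^2$. We split it into $O(\Psi(1/r,\omega))$ pieces, each handled by one DD of width $O(\omega)$.

Take an ordering and a vector $m$ that attain $V=V(1/r,\omega)$. Lowering the largest entry of $m$ to the second largest preserves admissibility and optimality. So we may assume that $\mu=\max_jm_j$ is attained twice. Some $\Pi_i$ separates these two indices, which gives $\mu\le\omega$. We also have $\mu\le1/r$ and $V\le\mu^{n-1}$.

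Enclose $\mathcal Q$ in a cube of side $r$ and subdivide dyadically, intersecting each cube with $\mathcal Q$. Stop at a cube when its side is at most $\mu r^2$, or at most the minimum of $\varphi$ on its part of $\mathcal Q$. A cube of side $r2^{-t}$ that is split meets the slab $|c^\top d|<r2^{-t}$. There are $O(2^{t(n-1)})$ such cubes, and they occur only when $2^t<1/(r\mu)$. So we obtain $O((r\mu)^{1-n})$ boxes.

Cut each box stopped by the first rule into at most $\prod_j\lceil\mu/m_j\rceil\le2^n\mu^{n-1}/V$ pieces with sides at most $m_jr^2$. The total number of pieces is $O(r^{1-n}/V)=O(\Psi(1/r,\omega))$.

Every piece has sides $\ell_j\le m_j\eta$, where $\eta$ is the minimum of $\varphi$ on that piece. Apply Proposition 3 to it. The maximum of $\varphi$ on the piece is $O(\mu\eta)$, so there are $O(\log(2\mu))=O(\omega)$ levels. By (3), a level $h\ge\eta$ contributes at most $\max\{1,\omega\eta/h\}$. There is at most one smaller level, and it contributes at most $2^n\omega$. The width is therefore $O(\omega)$.

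*Step 2: all scales.* Write $\sigma=\sigma(\Gamma)\ge1$ and $M=\varepsilon^{-1/2}$. Put $r_t=2^t\sqrt\varepsilon$ and $\mathcal C_t=\{x\in\mathcal D:\|d\|_\infty\le r_t\}$. Let $\bar t\ge0$ be the first index with $r_{\bar t}\ge\omega^{-1/\sigma}$.

At most $2n$ splits separate $\mathcal C_{\bar t}$ from the rest of $\mathcal D$. On each outer box, $\varphi\ge\omega^{-2/\sigma}$. An ordering that attains $\sigma$ has $\rho(\Pi_i,m^h)\le\max\{1,h^{-\sigma/2}\}$. So Proposition 3 handles each outer box with width $O(\omega)$.

For $t<\bar t$, split the shell between $\mathcal C_{t+1}$ and $\mathcal C_t$ into $O(1)$ boxes with sides at most $r_t$. On these boxes, $\varphi\ge r_t^2$. Split $\mathcal C_0$ into $O(1)$ boxes with sides at most $r_0$, on which $\varphi\ge\varepsilon=r_0^2$. Apply Step 1 to all of these boxes.

For $t<\bar t$, Lemma 1(3) gives $\Psi(1/r_t,\omega)>1$. Lemma 1(2) then gives $\Psi(1/r_t,\omega)\le2^{-t}\Psi(M,\omega)$. Summing over $t$ yields $O(\Psi(M,\omega))$ leaves.

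*Step 3: the width limit.* The DDs above have width at most $C_2\omega$ for a constant $C_2\ge1$. If $\omega\ge C_2$, run the construction with $\omega/C_2$ and apply Lemma 1(1).

If $\omega<C_2$, run it with parameter $1$. Every leaf then has sides $O(\min\varphi)$. Split each leaf into $O(1)$ boxes, small enough that the DD with one interval per variable has loss at most $\frac\gamma2\min\varphi$. This DD has width one, and it rejects all bad points by Lemma 4. Lemma 1(1) again gives the required count. ∎

The tree in this proof is built with knowledge of $x^*$. It shows that the lower bound cannot be improved. We do not claim that a particular branching rule finds it.

**Corollary 1.** *Fix an instance that satisfies Assumption 1, and let $\varepsilon\to0$.*

1. *If $1\le\omega\le\varepsilon^{-1/2}$, then $N$ and $N^\circ$ are both $\Theta(\varepsilon^{-(n-1)/2}\omega^{-\kappa_1})$.*
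2. *If $\omega=\lceil\varepsilon^{-p/2}\rceil$ for an integer $p\ge1$, then both are $\Theta(\varepsilon^{-(n-1-\kappa_p)/2})$.*
3. *$N$ stays bounded if and only if $\omega=\Omega(\varepsilon^{-\sigma(\Gamma)/2})$.*

*Proof.* The lower bounds in parts 1 and 2 follow from Theorem 1 with $\delta=\varepsilon/n$.

For the upper bounds, let $U$ attain $\kappa_p$. Place the variables outside $U$ first, followed by $U$ in an optimal ordering for $\Gamma[U]$. At most $p+1$ blocks of each $\Pi_i$ then meet $U$. So the vector equal to $\min\{\omega^{1/p},M\}$ on $U$, and to $1$ elsewhere, is admissible. Hence $V(M,\omega)\ge\min\{\omega^{1/p},M\}^{\kappa_p}$, and Theorem 2 applies.

Part 3 follows from Theorem 2 and parts 1 and 3 of Lemma 1. ∎

**Example 2.** Every graph occurs in Example 1. For three basic graphs, Corollary 1 gives the following orders.

| Interaction graph | Leaves for $\omega\le\varepsilon^{-1/2}$ | Width needed for $O(1)$ leaves |
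|---|---|---|
| No edges | $\varepsilon^{-(n-1)/2}/\omega^{n-1}$ | $\varepsilon^{-1/2}$ |
| Path, $n\ge3$ | $\varepsilon^{-(n-1)/2}/\omega^{\lfloor n/2\rfloor}$ | $\varepsilon^{-1}$ |
| Complete | $\varepsilon^{-(n-1)/2}/\omega$ | $\varepsilon^{-(n-1)/2}$ |

For the complete graph, $\Pi_{n-1}=\Pi_*$ in every ordering, so $V\le\omega$. The product of the width and the number of leaves is then $\Omega(\varepsilon^{-(n-1)/2})$ at every width. ■

The exponent $\alpha(\Gamma)-1$ is already obtained by taking $U$ to be a maximum independent set. This choice amounts to branching on a vertex cover until the constraint is separable up to the required precision. For $\omega\le\varepsilon^{-1/2}$, the best use of backtracking gains at most one further factor of $\omega$.

### 6.2 Growing Dimension

We now let $n$ grow in Example 1. Since $\zeta^*\in[2n,3n]$, the tolerance $\delta n$ corresponds to a fixed relative gap.

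Let $(\Gamma_n)$ be an infinite family of graphs, where $\Gamma_n$ has $n\ge2$ vertices. Call the family *thin* if, for every $\beta>0$, there is a constant $t$ such that each $\Gamma_n$ has pathwidth at most $t\log_2n$ after the deletion of some set of at most $\beta n$ vertices. Planar families are thin, since deleting $\beta n$ vertices can leave components of bounded size [16].

**Theorem 3.** *Consider the instances of Example 1 on a family $(\Gamma_n)$ with degrees at most a constant $\Delta$.*

1. *If the family is thin, then for every $\delta>0$ there is a polynomial $\omega(n)$ with $N(\delta n,\omega(n))=1$.*
2. *If it is not thin, there is $\delta>0$ such that, for every polynomial $\omega(n)$, both $N(\delta n,\omega(n))$ and $N^\circ(\delta n,\omega(n))$ are at least $2^n$ for infinitely many $n$.*
3. *Suppose that, for some fixed $\chi>0$, at least $\chi|W|$ edges leave every set $W$ of at most $n/2$ vertices. Then there are $\beta,\delta>0$ such that $N(\delta n,\omega)$ and $N^\circ(\delta n,\omega)$ are at least $2^n$ for all large $n$ and all $\omega\le2^{\beta n}$.*

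*Proof.* For part 1, take $\beta=\delta/16$, and let $W$ be the deleted set. Order $W$ first. By [15], the other variables can be ordered so that $|A_i\setminus W|\le t\log_2n$ for all $i$. Divide $[0,2]$ into equal intervals of a fixed length $\eta\le\delta/28$, and use exact minima. Merge the candidates that agree on $\lfloor\xi/\eta\rfloor$ and on the interval of every variable in $A_i\setminus W$. All values lie in $[0,6n]$, so the width is at most

$$(6n/\eta+1)(2/\eta)^{t\log_2n}.$$

Along any trace, the squares lose at most $4\eta n$ in total, and the merges at most $\eta n$. The edges that avoid $W$ lose at most $2\eta n$, and the other edges at most $4\beta n$. So $e_n\le\delta n/2$. By convexity, every $x\in\mathcal B(\mathtt D)$ satisfies $c^\top d\le g(x)-b\le\delta n/2$. The root is therefore fathomed.

Parts 2 and 3 rest on one consequence of Theorem 1. Let $\beta\in(0,1)$ and let $p\ge1$ be an integer. Suppose that every deletion of at most $\beta n$ vertices leaves pathwidth greater than $p$. Then $n-1-\kappa_p>\beta n$. Take $K=3\Delta$ and $\delta=(240K^4)^{-2/\beta}$. For $\omega\le2^p$, Theorem 1 gives

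$$\min\{N,N^\circ\}\ge(120K^4)^{-n}\,\delta^{-\beta n/2}=2^n.\tag{7}$$

If the family is not thin, there is $\beta\in(0,1)$ for which every $t$ fails. Each $t$ fails for infinitely many $n$, since finitely many exceptions could be absorbed by increasing $t$. Given $\omega(n)\le n^t$ with $t\ge1$, use the failure of $t+1$ and apply (7) with $p=\lceil t\log_2n\rceil$. This proves part 2.

For part 3, put $\beta=\chi/(9\Delta)\le1/9$. Delete at most $\beta n$ vertices and order the rest arbitrarily. At least $\chi\lfloor n/2\rfloor-\Delta\beta n\ge2\Delta\beta n$ edges join the first $\lfloor n/2\rfloor$ vertices to later ones. So at least $2\beta n$ vertices are active, and the pathwidth is at least $2\beta n$. For large $n$, apply (7) with $p=\lceil\beta n\rceil$. ∎

### 6.3 Beyond Backtracking

We finally allow any compilation method. Following [17], an *interval DD relaxation* on a box is a layered graph with intervals as arc labels, such that the boxes of its root–terminal paths cover the feasible points of that box. Its hull is the convex hull of these path boxes. Every backtracking DD defines such a relaxation. Let $N^{\rm int}(\varepsilon,\omega)$ be defined like $N$, with all interval DD relaxations of width at most $\omega$ allowed.

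**Theorem 4.** *Fix an instance that satisfies Assumption 1. For all sufficiently small $\varepsilon$ and all $\omega\ge1$,*

$$N^{\rm int}(\varepsilon,\omega)=\Omega\big(\varepsilon^{-(n-1)/2}\omega^{-(n-1)}\big).$$

*Conversely, suppose that on each box the DD is built for an affine Taylor minorant of $g$. Then dyadic subdivision needs only $O(\varepsilon^{-(n-1)/2}\omega^{-(n-1)}+\log(1/\varepsilon))$ leaves, without knowledge of $x^*$.*

*Proof.* Let $\mathcal Q$ be a leaf that meets $\mathcal S'$, and take $\ell$ and $z$ from Lemma 3. Some relaxation on a box containing $\mathcal Q$ excludes $z$ from its hull. Put $\tau=(2+Kn)\varepsilon$. Suppose that two indices $j<l$, in the ordering of this relaxation, satisfy $\ell_j,\ell_l\ge2nK(2\omega+1)\tau$.

Let $z(s,t)$ be obtained from $z$ by adding $s/c_j$ to coordinate $j$ and $t/c_l$ to coordinate $l$. For $|s|\le2\omega\tau$, the point $w(s)=z(s,-s-\tau)$ lies in $\mathcal Q\cap\mathcal C$. It is feasible, because

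$$g(w(s))-b\le2\varepsilon-\tau+Kn\varepsilon=0 .$$

Among the $\omega+1$ points $w(0),w(2\tau),\dots,w(2\omega\tau)$, two are covered by paths through the same node of layer $j+1$. Call them $w(s)$ and $w(s')$, with $s>s'$. Joining the first part of one path to the second part of the other shows that $\hat x=z(s,-s'-\tau)$ is also covered.

Put $\nu=\tau/(s-s'-\tau)\in(0,1]$. Then $w(-\nu s)=z-\nu(\hat x-z)$. So $z$ lies between $\hat x$ and the feasible point $w(-\nu s)$. This places $z$ in the hull, a contradiction.

It follows that all but one of the $\ell_j$ are $O(\omega\varepsilon)$. By Lemma 3, each leaf covers a fraction $O((\omega/M)^{n-1})$ of $\mathcal S'$. This proves the lower bound.

For the converse, consider a box with center $z$ and sides at most $r$. For a suitable constant $C$, the separable function

$$\tilde g(x)=g(z)+\nabla g(z)^\top(x-z)-Cr^2$$

satisfies $\tilde g\le g\le\tilde g+2Cr^2$ on the box. Build a DD for $\tilde g\le b$ with $\omega$ equal intervals per variable. In each layer, divide the range of candidate values into $\omega$ equal parts and merge within each part, as the policy $\mathtt{Merge}^g$ of [8] does. This range has length $O(r)$. Hence every covered point satisfies $g(x)\le b+O(r^2+r/\omega)$.

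By Lemma 4, the box is fathomed unless it meets a set of the form $\{\varphi\le C'(r^2+r/\omega)\}$. This set lies in a slab of thickness $O(r)$ and in a ball of radius $O(r+\sqrt{r/\omega})$. It therefore meets $O(1+(r\omega)^{-(n-1)/2})$ dyadic cubes of side $r$. It is empty once $r$ is below a small constant times $\min\{\sqrt\varepsilon,\omega\varepsilon\}$. Summing over dyadic $r$ gives the stated bound. ∎

The lower bound in Theorem 4 concerns only cuts obtained from DD hulls. If $\tilde g\le b$ is itself added as a cut, the term $r/\omega$ disappears, and the same count gives $O(\log(1/\varepsilon))$ leaves. This agrees with the known behavior of second-order relaxations [14].

## 7 Conclusion

For single-constraint problems that satisfy Assumption 1, we determined the smallest B&B tree of the framework of [8] at every width, up to an instance-dependent constant. Up to width $\varepsilon^{-1/2}$, the saving is $\omega^{\kappa_1}$, where $\kappa_1$ is the independence number of the interaction graph or one less. Better orderings, partitions and merging policies cannot improve this exponent, and neither can stronger cuts from the same DDs. Linearizing the constraint on each box raises it to $n-1$, which is the limit for cuts from the hulls of interval DD relaxations.

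Theorems 1–3 concern the given decomposition of the constraint, without auxiliary variables. The exact trade-off for several active constraints, including lifted reformulations, remains open.
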